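\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Gap}{Gap}

\title{What extrapolation accelerates in the alternating proximal gradient method for sparse nonnegative Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating proximal gradient method (APG) is a standard solver for nonnegative matrix and tensor decompositions. Its speed is credited to extrapolation, which its convergence theory allows but does not reward. We determine the effect of extrapolation, up to constant factors, for least squares models that are affine in each block and have convex block regularizers. Let $D$ be the block diagonal of the Hessian and $L$ the diagonal matrix of block Lipschitz constants. Suppose $T$ times the square root of the objective is small compared with a curvature radius of the model. Then $T$ sweeps of APG achieve the decrease predicted by one constrained Gauss--Newton step with damping $D/T+L/T^2$, and no admissible extrapolation weights do better. The corresponding dampings are $L/T$ without extrapolation and $D/T$ for exact alternating least squares (ALS). Near a nondegenerate minimizer of sparse nonnegative Tucker decomposition, with any residual, halving the error takes $\Theta(\tau+\sqrt K)$ sweeps in the worst case, where ALS takes $\Theta(\tau)$ and the method without extrapolation takes $\Theta(K)$. We also prove acceleration far from minimizers, when the penalties are positive and the initial objective is below an explicit threshold. There the dependence on the block condition number drops from $\kappa$ to $\kappa^{2/3}$. The acceleration results use a suitable cap on the weights and omit the monotonicity safeguard of the original algorithm.
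\end{abstract}

\section{Introduction}
Sparse nonnegative Tucker decomposition (NTD) fits a tensor $\cM\in\mathbb R^{I_1\times\cdots\times I_N}$ with a core $\cC\in\mathbb R^{R_1\times\cdots\times R_N}$ and factors $A_n\in\mathbb R^{I_n\times R_n}$ by solving
\begin{equation}\label{eq:ntd}
\min_{\cC\ge0,\;A_n\ge0}\ \frac12\|\cC\times_1A_1\cdots\times_NA_N-\cM\|_F^2+\lambda_c\|\cC\|_1+\sum_{n=1}^N\lambda_n\|A_n\|_1 .
\end{equation}
The problem is convex in each block, but not jointly. Alternating least squares (ALS) minimizes exactly over one block at a time. This is expensive, especially for the core. Replacing each minimization by one proximal gradient step is cheap, but can be very slow.

Xu \cite{xu}, building on Xu and Yin \cite{xuyin}, takes one proximal gradient step from a point extrapolated along the previous step of the same block. He reports that extrapolation gives a large speedup, and that the resulting method, APG, combines cheap iterations with fast convergence. His theorem establishes convergence to a stationary point. It holds equally when all extrapolation weights are zero, so it leaves the speedup unexplained.

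There are two reasons why a block method can be slow. A single block can be ill conditioned. For example, the Hessian in the core is $\bigotimes_nA_n^\top A_n$, whose condition number is a product over all modes. Also, changes in different blocks can nearly cancel, and this slows down even ALS. We show that extrapolation takes a square root of the first difficulty and leaves the second unchanged.

\subsection{Related work}
Convergence of alternating proximal gradient methods is proved in \cite{palm} without extrapolation, and in \cite{xuyin,xuyin2,ipalm,hgp,titan} with it. The rates in this literature come from descent inequalities or the Kurdyka--{\L}ojasiewicz property. As far as we know, none of them shows that extrapolation improves the dependence on a condition number. The practical gains are well documented, for these methods and for related heuristics \cite{ang}.

Acceleration is known for other algorithms. For convex problems these include FISTA \cite{fista}, randomized coordinate methods \cite{fr}, and specially designed cyclic methods \cite{bt,cp,acoder}. Numerical worst-case analysis indicates that a randomized accelerated method can lose its rate when run cyclically \cite{kamri}. For smooth nonconvex problems there are methods with accelerated inner loops \cite{carmon}. Nesterov's method also accelerates unconstrained matrix factorization from a special initialization \cite{zxu}. These results do not cover APG, in which each block keeps its own momentum and sees the other blocks without extrapolation.

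Our proofs use several existing ideas. The energy is the one in \cite{xuyin,xu}, and we retain a term that is discarded there. That term is a block version of the Hessian-driven damping of \cite{aabr,shi}. We also test the equation of motion against a displacement and sum by parts, a classical device in the study of inertial dynamics; see \cite{sbc}. Our benchmark is the damped Gauss--Newton, or prox-linear, step \cite{dgn,dp}. The geometry of Tucker tensors that we need is from \cite{kl}.

\subsection{Notation}
Norms of matrices and tensors used as variables are Frobenius norms, and norms of linear maps are operator norms. We write $X_{(n)}$ for the mode-$n$ unfolding of $\cX$, and
\[
\sigma_{\cX}=\min_n\sigma_{R_n}(X_{(n)}),
\]
where $\sigma_R$ is the $R$th largest singular value.

A \emph{sweep} is a fixed list of $q$ block updates in which every block occurs. The cyclic order has $q=N+1$, and the order $\cC,A_1,\cC,A_2,\dots,\cC,A_N$ of \cite{xu} has $q=2N$. The letters $c,c_0,c_1,C$ denote positive constants depending only on $q$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. In particular, they do not depend on the dimensions, ranks, data or penalties.

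\subsection{Contributions}
Theorem~\ref{thm:main} bounds the decrease of the objective in $T$ sweeps from above and below by the same explicit quantity. This quantity is the decrease predicted by one damped Gauss--Newton step. The bounds match at every starting point $x$ with $T\sqrt{F(x)}\le c\,\sigma(x)$, where $F$ is the objective and $\sigma(x)$ is a curvature radius. For linear least squares there is no such restriction. Theorem~\ref{thm:local} gives matching worst-case bounds near every nondegenerate minimizer of \eqref{eq:ntd}, whatever its residual. The table summarizes both results, with $\tau\le K$ defined in \eqref{eq:tauK}.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
method & damping equivalent to $T$ sweeps & local sweeps to halve the error\\\hline
no extrapolation & $L/T$ & $K$\\
APG with a suitable cap & $D/T+L/T^2$ & $\tau+\sqrt K$\\
exact ALS & $D/T$ & $\tau$\\\hline
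\end{tabular}
\end{center}

The middle row cannot be improved by any weights that the convergence theory of \cite{xu,xuyin} admits, even adaptive ones. Theorem~\ref{thm:global} proves acceleration along an entire nonconvex run, given bounds on the curvature and the block condition numbers. Corollary~\ref{cor:global} obtains such bounds for \eqref{eq:ntd} from a condition on the starting point.

All of these are statements about APG itself. We do not claim that it is the fastest first-order method. Our guarantees of progress omit the re-update step of \cite{xu}, except as explained in section~\ref{sec:redo}. Our limits on progress hold with or without that step.

\subsection{Outline}
Section~\ref{sec:main} states the main theorem, and section~\ref{sec:rates} gives convergence rates. Section~\ref{sec:ext} treats missing values and re-updates. Section~\ref{sec:ex} gives two Tucker examples, and section~\ref{sec:con} concludes. The longer proofs are in the appendices.

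\section{The decrease achieved by APG}\label{sec:main}

\subsection{Model and algorithm}
Let $x=(x_1,\dots,x_p)$, with each block in a Euclidean space. Consider
\begin{equation}\label{eq:model}
F(x)=f(x)+r(x),\qquad f(x)=\tfrac12\|\Phi(x)\|^2,\qquad r(x)=\sum_{i=1}^pr_i(x_i).
\end{equation}
Here $\Phi$ is affine in each block, and each $r_i$ is nonnegative, proper, closed and convex. This covers \eqref{eq:ntd}, with or without upper bounds on the variables. It also covers nonnegative matrix and CP factorization and the Lasso. Let $J_i(x)$ be the derivative of $\Phi$ in block $i$, and put
\[
L_i(x)=\max\{1,\|J_i(x)\|^2\},\qquad
\kappa(x)=\max_i\frac{L_i(x)}{\lambda_{\min}(J_i(x)^\top J_i(x))}.
\]
The first is the Lipschitz constant used in \cite{xu}. We call the second the \emph{block condition number}.

Start at a point $x^0$ with $F(x^0)<\infty$, and number the updates $j=1,2,\dots$. Update $j$ changes one block $i$ and produces $x^j$. We identify the step $d^j=x^j-x^{j-1}$ with its $i$th block. Let $j^-$ and $j^+$ be the previous and next updates of the same block. With $L_j=L_i(x^{j-1})$, APG sets
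\begin{equation}\label{eq:apg}
y^j=x^{j-1}+\omega_jd^{j^-},\qquad
x_i^j=\argmin_v\ \ip{\nabla_if(y^j)}{v}+\frac{L_j}2\|v-y_i^j\|^2+r_i(v).
\end{equation}
At the first update of a block, $y^j=x^{j-1}$. ALS instead takes $x_i^j$ to be a minimizer of $F$ over block $i$, which we assume exists. For both methods, $u^k=x^{qk}$ is the iterate after $k$ sweeps.

\subsection{Parameter settings}
Fix $\gamma\in[0,1]$. The weights are \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le\omega_j\le(1-\gamma)\sqrt{L_{j^-}/L_j}.
\end{equation}
They may depend on the problem and the iterates in any way. For $\gamma>0$ this is the condition in \cite{xu,xuyin}. The weights are \emph{standard} if
\begin{equation}\label{eq:std}
\omega_j=\min\Big\{\hat\omega_j,\ (1-\gamma)\sqrt{L_{j^-}/L_j}\Big\},
\end{equation}
where $\max\{0,1-4/l\}\le\hat\omega_j\le1$ when $j$ is the $l$th update of its block.

The FISTA weights $(t_{l-1}-1)/t_l$ qualify as $\hat\omega_j$, because $t_l\ge(l+2)/2$ and $t_l-t_{l-1}\le1$. Thus the rule implemented in \cite{xu} is standard, with $\gamma=10^{-4}$. Taking $\gamma=1$ switches extrapolation off.

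\subsection{The curvature radius}
Fix $x$, and write $J_i=J_i(x)$ and $Jh=\sum_iJ_ih_i$. Then
\begin{equation}\label{eq:exp}
\Phi(x+h)=\Phi(x)+Jh+\sum_{|S|\ge2}\Phi_S[h],
\end{equation}
where $S$ runs over sets of blocks and $\Phi_S$ is multilinear in $(h_i)_{i\in S}$. The \emph{curvature radius} $\sigma(x)\in[0,\infty]$ is the supremum of those $\sigma$ for which
\[
\sigma^{|S|-1}\|\Phi_S[h]\|\le\prod_{i\in S}\|J_ih_i\|\qquad\text{for all $h$ and all $|S|\ge2$.}
\]
It is infinite when $\Phi$ is affine. It is unchanged by invertible linear changes of variables within the blocks. For the Tucker model it is controlled by the fitted tensor, however badly the individual factors are conditioned.

\begin{proposition}\label{prop:tucker}
For \eqref{eq:ntd}, we have $\sigma(x)\ge\sigma_{\cX}$, where $\cX=\cC\times_1A_1\cdots\times_NA_N$.
\end{proposition}

\begin{proof}
Suppose $\sigma_{\cX}>0$. Each $A_n$ then has full column rank, so after a change of variables its columns are orthonormal. Now $J_{\cC}$ is an isometry, and $\|J_nh_n\|=\|h_nC_{(n)}\|\ge\sigma_{\cX}\|h_n\|$ for a factor block. Choose $i\in S$, taking the core if it belongs to $S$. Bounding the other mode products by their norms gives $\|\Phi_S[h]\|\le\|J_ih_i\|\prod_{n\in S\setminus\{i\}}\|h_n\|$. The claim follows.
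\end{proof}

\subsection{Main result}
For $g\ge0$, define the seminorms
\[
|h|^2=\sum_i\|J_ih_i\|^2,\qquad |h|_g^2=|h|^2+g\sum_iL_i(x)\|h_i\|^2 .
\]
In matrix form, $|h|_g^2=h^\top(D+gL)h$. Here $D$ is the block diagonal of $\nabla^2f(x)$, and $L$ is block diagonal with blocks $L_i(x)I$. Let
\[
m(z)=\tfrac12\|\Phi(x)+J(z-x)\|^2+r(z)
\]
be the Gauss--Newton model, which retains the constraints and penalties. Put
\begin{equation}\label{eq:P}
P(T,g)=\sup_h\Big\{F(x)-m(x+h)-\frac{|h|_g^2}{2T}\Big\}.
\end{equation}
This is the decrease predicted by one step with damping $(D+gL)/T$. Multiplying the damping by $a\ge1$ divides $P$ by at most $a$. To see this, replace $h$ by $h/a$ and use the convexity of $m$.

\begin{theorem}\label{thm:main}
Start APG or ALS for \eqref{eq:model} at a point $x$ with $\sigma(x)>0$. For an integer $T\ge3$, let
\[
\rho=\frac{\sqrt{F(x)}}{\sigma(x)},\qquad \delta_T=F(x)-\min_{0\le j\le qT}F(x^j).
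\]
Set $g=\gamma+1/T$ for APG and $g=0$ for ALS.
\begin{enumerate}
\item[(a)] For standard weights, and for ALS, $\delta_T\ge c\,P(T,g)/(1+\rho T)^2$.
\item[(b)] If $\rho T\le c$, then for all admissible weights, and for ALS, $\delta_T\le C\,P(T,g)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It requires no strong convexity, uniqueness of the decomposition, or identification of active constraints.

\begin{corollary}\label{cor:als}
Let $\sigma(x)>0$, $\kappa=\kappa(x)<\infty$, $T\ge3$ and $T'=\lceil T+\sqrt{\kappa T}\rceil$. Suppose $\rho T'\le c$. Up to constant factors in the decrease from $x$, the following hold.
\begin{enumerate}
\item[(i)] In $T$ sweeps, standard weights with $\gamma\le1/T$ do at least as well as any admissible weights.
\item[(ii)] In $T$ sweeps, ALS does at least as well as APG with any admissible weights.
\item[(iii)] In $T'$ sweeps, standard weights with $\gamma\le1/T'$ do at least as well as $T$ sweeps of ALS.
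\end{enumerate}
\end{corollary}

\begin{proof}
The function $P(T,g)$ is nonincreasing in $g$, and $P(T,2/T)\ge P(T,1/T)/2$. This gives (i) and (ii). For (iii), if $g\le2/T'$, then
\[
|h|_g^2/T'\le(1/T'+2\kappa/T'^2)|h|^2\le3|h|^2/T.
\]
Hence $P(T',g)\ge P(T,0)/3$.
\end{proof}

\begin{remark}
The usual bound for carrying out $T$ sweeps of ALS with an accelerated inner solver is of order $T\sqrt\kappa$ gradient steps, apart from logarithms. APG needs $T+\sqrt{\kappa T}$, because the momentum of a block remains useful after the other blocks move.

Informally, APG moves a particle of mass $L$ against friction of order $\gamma L+D$. The weights control the first term. The second is created by alternation and is present even when $\gamma=0$.
\end{remark}

\section{Convergence results}\label{sec:rates}
The results of this section concern a single run, without restarts. The theorems are proved in Appendix~\ref{app:rates}.

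\subsection{Global complexity}
A point that minimizes $F$ in each block separately is called a Nash point in \cite{xuyin}. We measure the failure of this property by
\[
\Gap(x)=\max_i\Big\{F(x)-\inf_vF(x_1,\dots,x_{i-1},v,x_{i+1},\dots,x_p)\Big\}.
\]
This is the most that one exact block minimization could gain.

\begin{theorem}\label{thm:global}
Run APG for \eqref{eq:model} with standard weights and $\gamma\in(0,1]$. Suppose $\sigma(u^k)\ge\sigma>0$ and $\kappa(u^k)\le\kappa$ for all $k$. Put $\rho=\sqrt{F(x^0)}/\sigma$, $\beta=\rho+\rho^2$ and $\Delta=F(x^0)-\inf F$. Then
\begin{equation}\label{eq:global}
\sum_{k=0}^\infty\Gap(u^k)\le C\Big(\frac1\gamma+\frac\beta{\gamma^2}+\gamma\kappa\Big)\Delta .
\end{equation}
For $\gamma=\min\{1,\max\{\kappa^{-1/2},(\beta/\kappa)^{1/3}\}\}$, the bound is $C(\sqrt\kappa+\beta^{1/3}\kappa^{2/3}+\beta)\Delta$.
\end{theorem}

\begin{corollary}\label{cor:global}
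Let all penalties in \eqref{eq:ntd} be positive, let $\sigma_{\cM}>0$, and suppose $F(x^0)\le\sigma_{\cM}^2/8$. Then $\kappa=\sup\{\kappa(x):F(x)\le F(x^0)\}$ is finite. With standard weights and $\gamma=\kappa^{-1/3}$, APG reaches $\Gap(u^k)\le\epsilon$ for some $k\le C\kappa^{2/3}\Delta/\epsilon$.
\end{corollary}

\begin{proof}
The sublevel set is compact, and it contains the iterates by Lemma~\ref{lem:energy}. On this set $\|\cX-\cM\|\le\sigma_{\cM}/2$, so $\sigma_{\cX}\ge\sigma_{\cM}/2$ by Weyl's inequality. Each $J_i(x)$ is therefore injective, and $\kappa$ is finite by compactness. By Proposition~\ref{prop:tucker}, Theorem~\ref{thm:global} applies with $\rho\le1$.
\end{proof}

Without extrapolation, the sum in \eqref{eq:global} can be of order $\kappa\Delta$; see section~\ref{sec:ex1}.

\subsection{Local rates}
Call a stationary point $x^*\ne0$ of \eqref{eq:ntd} \emph{nondegenerate} if two conditions hold. First, the multiplier of every active nonnegativity constraint is positive. Second, the Hessian $H$ of $f$, restricted to the nonzero entries of $x^*$, is positive definite. Such a point is a strict local minimizer. Restrict the matrices $D$ and $L$ at $x^*$ to the same entries, and define
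\begin{equation}\label{eq:tauK}
\tau=\frac1{\lambda_{\min}(D^{-1}H)},\qquad K=\frac1{\lambda_{\min}(L^{-1}H)}.
\end{equation}
Then $1\le\tau\le K$. The number $\tau$ measures only the coupling between blocks, while $K$ also includes their conditioning.

\begin{theorem}\label{thm:local}
Let $x^*$ be nondegenerate, and write $\varepsilon_k=F(u^k)-F(x^*)$.
\begin{enumerate}
\item[(a)] For standard weights with $\gamma\in(0,1]$ and all $x^0$ sufficiently close to $x^*$,
\[
\varepsilon_k\le2\exp\Big(-\frac{ck}{\tau+\gamma K+1/\gamma}\Big)\varepsilon_0\qquad\text{for all }k.
\]
\item[(b)] For each $\gamma\in[0,1]$ there are points $x^0\ne x^*$, arbitrarily close to $x^*$, from which all admissible weights give $\varepsilon_k>\varepsilon_0/2$ for $k\le c(\tau+\gamma K+\sqrt K)$.
\end{enumerate}
Both statements hold for ALS, with the two sums replaced by $\tau$.
\end{theorem}

Taking $\gamma=K^{-1/2}$ and $\gamma=1$ gives the last column of the table.

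Unpenalized decompositions are never isolated, so they need a separate statement. For a positive exact decomposition, the coupling term disappears.

\begin{theorem}\label{thm:exact}
Let all penalties in \eqref{eq:ntd} be zero. Suppose $x^*$ has positive entries, $F(x^*)=0$ and $\sigma_{\cM}>0$. Put $\kappa=\kappa(x^*)$. For standard weights with $\gamma\in(0,1]$ and all $x^0$ sufficiently close to $x^*$,
\[
F(u^k)\le2\exp\Big(-\frac{ck}{\gamma\kappa+1/\gamma}\Big)F(x^0).
\]
In particular, with $\gamma=\kappa^{-1/2}$, the objective falls by a factor $\epsilon$ in $O(\sqrt\kappa\log(2/\epsilon))$ sweeps.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Missing values}
To handle missing values, \cite{xu} replaces $\cM$ by a variable that must agree with the observed entries, and minimizes over it exactly. This is one more block in \eqref{eq:model}, with $J_i=-I$ and $L_i=1$. For such a block, \eqref{eq:apg} is exact minimization for every weight. The block occurs in no mixed term of \eqref{eq:exp}, so Proposition~\ref{prop:tucker} is unchanged. Theorems~\ref{thm:main} and~\ref{thm:global} therefore apply to this formulation too.

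\subsection{The re-update step}\label{sec:redo}
When the objective increases, Algorithm 1 of \cite{xu} redoes the last two updates with zero weights. Zero weights are admissible. Hence Theorems~\ref{thm:main}(b) and~\ref{thm:local}(b) apply to that algorithm as stated.

Theorem~\ref{thm:main}(a) also remains true, with a constant depending on the number of re-updates in the $T$ sweeps; see Remark~\ref{rem:redo}. That number is reported to be small in the experiments of \cite{xu}. We do not prove a bound on it.

\section{Examples}\label{sec:ex}
Both examples have zero penalties. They use the following consequence of the convexity of $m$. If $\xi\in\partial r(x)$ and $|\ip{\nabla f(x)+\xi}{h}|\le b\,|h|_g$ for all $h$, then
\begin{equation}\label{eq:dual}
P(T,g)\le Tb^2/2.
\end{equation}

\subsection{A square-root speedup}\label{sec:ex1}
Let $N=3$ and $I_n=R_n=6$. Fix a positive core $\cC^*$ of full multilinear rank. Take each factor to be $A=I+a\mathbf1\mathbf1^\top$ with $a>0$, and let $\cM$ be the resulting tensor. With $\chi=1+6a$, the core block has condition number $\chi^6$. The factor blocks have condition numbers $O(\chi^4)$, with a constant depending on $\cC^*$. Thus $\kappa=\chi^6$ for large $a$.

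The space $(\mathbf1^\perp)^{\otimes3}$ has dimension $125$, and the factors have $108$ entries in total. So this space contains a unit tensor $\cV$ orthogonal to the ranges of all three factor derivatives. Start at $x=(\cC^*+t\cV,A,A,A)$. The residual and the core gradient both equal $t\cV$, and the factor gradients are $O(t^2)$. For each fixed $T\ge3$ and small $t$, \eqref{eq:dual} and Theorem~\ref{thm:main}(b) give
\[
\delta_T\lesssim\frac{T}{g\kappa}F(x).
\]
Halving the objective therefore takes $\Omega(\kappa)$ sweeps without extrapolation, and $\Omega(\sqrt\kappa)$ sweeps with any admissible weights. By Theorem~\ref{thm:exact}, both orders are attained. The proof of that theorem also shows that $\Gap\gtrsim F$ along the run. Hence $\sum_k\Gap(u^k)\gtrsim\kappa F(x)$ when $\gamma=1$.

\subsection{No speedup}
Zeros in a decomposition can prevent the core from compensating for a change of basis in a factor. Let $N=2$ and $0<\eta\le1$, and put
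\[
B=\begin{pmatrix}1&2\\2&1\\3&3\end{pmatrix},\qquad
G=\begin{pmatrix}0&1&1\\0&0&0\\0&0&0\end{pmatrix},\qquad
M=[\,B,\ \eta I_3\,].
\]
For small $t>0$, start at $A_1=I+tG$, $\cC=I$ and $A_2^\top=[(I-tG)B,\ \eta I]$. Then $\kappa(x)\asymp\eta^{-2}$. Since $G^2=0$, the residual is $[0,t\eta G]$, and $F(x)=t^2\eta^2$.

Up to $O(t^2)$, the gradients in $\cC$ and $A_2^\top$ are $t\eta^2G$ and $[0,t\eta G]$. Both are nonnegative and supported on zero entries, so a vector $\xi\in\partial r(x)$ cancels them. The gradient in $A_1$ is $t\eta^2G$. Since $(0,1,1)^\top=B(2/3,-1/3)^\top$, we have $|\ip Gh|\le\|hB\|\le\|hM\|$. For each fixed $T\ge3$ and small $t$, it follows that
\[
P(T,g)\le P(T,0)\le T\eta^2F(x).
\]
Halving the objective takes $\Omega(\kappa)$ sweeps for all admissible weights, and even for exact ALS. In particular, positivity cannot be dropped from Theorem~\ref{thm:exact}.

\section{Conclusions}\label{sec:con}
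In the regimes of Theorems~\ref{thm:main} and~\ref{thm:local}, extrapolation in APG gives a square-root improvement for ill conditioning within blocks and none for coupling between blocks. The usual weights, suitably capped, are optimal up to constants. Improving on the ALS term requires leaving the class \eqref{eq:apg}--\eqref{eq:adm}, for example by extrapolating all blocks together. We have not determined whether the exponent $2/3$ in Corollary~\ref{cor:global} is optimal for Tucker decomposition, or how much frequent re-updates can cost.

\appendix

\section{Basic estimates}
Define the energy
\[
E_j=F(x^j)+\frac12\sum_iL_{j(i)}\|d^{j(i)}\|^2,
\]
where $j(i)\le j$ is the latest update of block $i$. A block not yet updated contributes zero. For ALS, put $E_j=F(x^j)$ and $y^j=x^j$. The optimality condition of update $j$ is
\begin{equation}\label{eq:opt}
w^j-\nabla_if(y^j)\in\partial r_i(x_i^j),
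\end{equation}
where $w^j=L_j(\omega_jd^{j^-}-d^j)$ for APG and $w^j=0$ for ALS.

\begin{lemma}\label{lem:energy}
For admissible weights,
\begin{equation}\label{eq:energy}
\begin{aligned}
E_{j-1}-E_j&\ge\tfrac12(L_{j^-}-\omega_j^2L_j)\|d^{j^-}\|^2+\tfrac12\omega_j^2\|J_i(x^{j-1})d^{j^-}\|^2\\
&\ge\tfrac\gamma2L_{j^-}\|d^{j^-}\|^2,
\end{aligned}
\end{equation}
where the right sides are zero at the first update of a block. For ALS, $E_{j-1}-E_j\ge\frac12\|J_i(x^{j-1})d^j\|^2$.
\end{lemma}

\begin{proof}
In block $i$, the function $f$ is quadratic with Hessian $Q=J_i(x^{j-1})^\top J_i(x^{j-1})$. The matrix $W=L_jI-Q$ is positive semidefinite. Write $d=d^j$ and $v=\omega_jd^{j^-}$. The subgradient inequality for \eqref{eq:opt}, tested at $x_i^{j-1}$, gives
\[
F(x^j)-F(x^{j-1})\le\ip{Wv}{d}-L_j\|d\|^2+\tfrac12\ip{Qd}{d}
\le\tfrac12\ip{Wv}{v}-\tfrac12L_j\|d\|^2.
\]
This is the first inequality, and \eqref{eq:adm} gives the second. For ALS, the same test gives $F(x^j)-F(x^{j-1})\le-\frac12\ip{Qd}d$.
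\end{proof}

Now consider a \emph{window} of $T$ consecutive sweeps anywhere in a run. Renumber its updates $1,\dots,qT$, and let $x=x^0$ be its first point. The seminorms and the model $m$ are based at $x$. As before, $g=\gamma+1/T$ for APG and $g=0$ for ALS. Let $\delta$ be any number such that
\begin{equation}\label{eq:H}
E_0-E_{qT}\le\delta,\qquad g\sum_{j=1}^{qT}L_j\|d^j\|^2\le\delta.
\end{equation}
We use two choices of $\delta$.

\begin{itemize}
\item If the window begins the run, then \eqref{eq:H} holds with $\delta=C\delta_T$. Indeed, $F(x)-\delta_T\le F(x^j)\le E_j\le F(x)$. So $E_0-E_{qT}\le\delta_T$ and, for APG, $L_j\|d^j\|^2\le2\delta_T$. This bounds the part $1/T$ of $g$. The part $\gamma$ is bounded by \eqref{eq:energy}, apart from the last step of each block, which we have just bounded.
\item If $\gamma T\ge1$, then $g\le2\gamma$. By \eqref{eq:energy}, any window satisfies \eqref{eq:H} with
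\begin{equation}\label{eq:slide}
\delta=4(E_0-E_{q(T+1)}).
\end{equation}
This choice also works for ALS, with any $T$.
\end{itemize}

Let $0<\sigma\le\sigma(x)$ and $\cB=\{y:|y-x|\le c_0\sigma\}$. Estimating the multilinear terms of \eqref{eq:exp} and their derivatives gives, for $y,y'\in\cB$,
\begin{equation}\label{eq:ball1}
\begin{aligned}
\|\Phi(y)-\Phi(x)-J(y-x)\|&\lesssim|y-x|^2/\sigma,\\
\|(J_i(y)-J_i(y'))v\|&\lesssim\|J_iv\|\,|y-y'|/\sigma.
\end{aligned}
\end{equation}
For small $c_0$, it follows that
\begin{equation}\label{eq:ball2}
\begin{gathered}
\|J_i(y)v\|\asymp\|J_iv\|,\qquad\|\Phi(y)-\Phi(y')\|\lesssim|y-y'|,\\
L_i(y)\asymp L_i(x),\qquad|L_i(y)-L_i(y')|\lesssim L_i(x)|y-y'|/\sigma.
\end{gathered}
\end{equation}
The next two lemmas use $\sigma$ only through these estimates.

\begin{lemma}\label{lem:path}
Use admissible weights or ALS. Assume \eqref{eq:H} and $T\delta\le c_1\sigma^2$, with $c_1$ sufficiently small. Then $\cB$ contains all $x^j$ in the window and all $y^j$ with $q<j\le qT$. Moreover,
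\begin{equation}\label{eq:path}
\sum_{j=1}^{q(T-1)}|d^j|^2\lesssim\delta,\qquad\sum_{j=1}^{qT}|d^j|_g\lesssim\sqrt{T\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Consider APG, and suppose inductively that $x^0,\dots,x^{n-1}\in\cB$. We claim that
\begin{equation}\label{eq:friction}
E_{j-1}-E_j\gtrsim|d^{j^-}|^2\qquad\text{whenever }1\le j^-<j\le n.
\end{equation}
If $\omega_j^2L_j\le L_{j^-}/2$, this follows from the first term of \eqref{eq:energy} and \eqref{eq:ball2}. Otherwise $\omega_j\gtrsim1$, and it follows from the second term.

At most $p$ of the steps $d^1,\dots,d^n$ are not covered by \eqref{eq:friction}. Each of these satisfies $|d^j|^2\lesssim L_j\|d^j\|^2\le\delta/g\le T\delta$. By Cauchy--Schwarz, $\sum_{j\le n}|d^j|\lesssim\sqrt{T\delta}$. For small $c_1$ this puts $x^n$ in $\cB$, and the induction closes. It also puts $y^j$ in $\cB$ for $j>q$, since then $\omega_j\lesssim1$.

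Every step before the last sweep is covered by \eqref{eq:friction}, which proves the first bound. The second follows from the bound on $\sum|d^j|$, together with \eqref{eq:H} and Cauchy--Schwarz. For ALS, the same induction applies with $E_{j-1}-E_j\gtrsim|d^j|^2$.
\end{proof}

Lemma~\ref{lem:path} says that a run which loses little energy cannot travel far. The next lemma says that it must also be nearly stationary on average.

\begin{lemma}\label{lem:virial}
Use standard weights or ALS. Assume $T\ge3$, \eqref{eq:H} and $T\delta\le c_1\sigma^2$. Suppose $\nu\ge1$ satisfies
\begin{equation}\label{eq:nu}
|\ip{\nabla_if(u^k)-\nabla_if(y)}{v}|\le\nu\,|u^k-y|\,\|J_iv\|
\end{equation}
for $1\le k\le T$, $y\in\cB$ and all $i,v$. Let $(\pi_k)_{k=1}^T$ be the probability vector proportional to $\min\{k-1,T-k\}$. Then
\begin{equation}\label{eq:avg}
\sum_k\pi_kF(u^k)\ge E_0-C\delta.
\end{equation}
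Moreover, for every $z=x+h$ with $r(z)<\infty$,
\begin{equation}\label{eq:virial}
\sum_k\pi_k\big[r(u^k)-r(z)+\ip{\nabla f(u^k)}{u^k-z}\big]
\lesssim\nu\delta+\sqrt{\delta/T}\,\big(\nu|h|+|h|_g\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\pi_1=\pi_T=0$, $\pi_k\lesssim k/T^2$ and $|\pi_{k+1}-\pi_k|\lesssim T^{-2}$. For $2\le k\le T-1$, let $e_k$ be the sum of $|d^j|$ over sweeps $k-1$ and $k$. Let $b_k$ be the sum of $L_j\|d^j\|^2$ over the same sweeps, with $b_k=0$ for ALS. From \eqref{eq:H} and \eqref{eq:path},
\begin{equation}\label{eq:eb}
\sum_{k=2}^{T-1}e_k^2\lesssim\delta,\qquad\sum_k\pi_ke_k\lesssim\sqrt{\delta/T},\qquad\sum_k\pi_kb_k\lesssim\delta.
\end{equation}
Since $F(u^k)\ge E_{qT}-b_k$, this proves \eqref{eq:avg}.

\emph{Step 1: comparison at a common point.} Let $j$ be an update of block $i$ in sweep $k$, with $2\le k\le T-1$. Let $j^*$ be the last update of that block in the same sweep. Write $u=u^k$, so that $u_i=x_i^{j^*}$. Using \eqref{eq:opt} at $j^*$ and at $j$,
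\[
r_i(u_i)-r_i(z_i)\le\ip{w^{j^*}-\nabla_if(y^{j^*})}{u_i-x_i^j}+\ip{w^j-\nabla_if(y^j)}{x_i^j-z_i}.
\]
Here $|u-y^j|+|u-y^{j^*}|\lesssim e_k$ and $|\ip{w^{j^*}}{u_i-x_i^j}|\lesssim b_k$. By \eqref{eq:nu} and \eqref{eq:path},
\[
r_i(u_i)-r_i(z_i)+\ip{\nabla_if(u)}{u_i-z_i}
\le\ip{w^j}{x_i^j-z_i}+Cb_k+C\nu e_k\big(\sqrt{T\delta}+|h|\big).
\]
Multiply by $\alpha_j=\pi_k/n_i$, where $n_i$ is the number of updates of block $i$ per sweep, and sum over $j$. We set $\alpha_j=0$ in the first and last sweeps. The left sides add up to the left side of \eqref{eq:virial}. By \eqref{eq:eb}, the last two terms contribute at most $C\nu(\delta+\sqrt{\delta/T}\,|h|)$. This completes the proof for ALS, where $w^j=0$.

\emph{Step 2: summation by parts.} For APG, collecting the coefficients of each step gives
\begin{equation}\label{eq:parts}
\sum_j\alpha_j\ip{w^j}{x_i^j-z_i}
=\sum_{j=1}^{q(T-1)}\Big[\alpha_{j^+}\omega_{j^+}L_{j^+}\ip{d^j}{d^{j^+}}+\theta_j\ip{d^j}{x_i^j-z_i}\Big],
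\end{equation}
where
\[
\theta_j=\alpha_{j^+}(\omega_{j^+}L_{j^+}-L_j)+(\alpha_{j^+}-\alpha_j)L_j.
\]
The first terms sum to at most $CT^{-1}\sum_jL_j\|d^j\|^2\lesssim\delta$.

Suppose $\alpha_{j^+}\ne0$, and let $j^+$ belong to sweep $k$. Put $\zeta_j=e_k/\sigma$. Update $j^+$ is at least the $k$th update of its block. Hence \eqref{eq:std} and \eqref{eq:ball2} give
\[
|\omega_{j^+}L_{j^+}-L_j|\lesssim L_j(1/k+\gamma+\zeta_j).
\]
If $\alpha_{j^+}=0$, put $\zeta_j=0$. In both cases, the bounds on $\pi_k$ yield $|\theta_j|\lesssim L_j(g+\zeta_j)/T$. Also,
\[
\sum_j\zeta_j^2\lesssim\delta/\sigma^2\lesssim1/T\le g^2T.
\]
By Cauchy--Schwarz and \eqref{eq:H}, the second terms of \eqref{eq:parts} sum to at most
\[
\frac CT\cdot g\sqrt T\cdot\sqrt{\frac\delta g}\cdot\frac{\max_j|x^j-z|_g}{\sqrt g}
\lesssim\sqrt{\frac\delta T}\big(\sqrt{T\delta}+|h|_g\big).
\]
The last inequality uses \eqref{eq:path}. This proves \eqref{eq:virial}.
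\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Lower bound on the decrease}
We first remove the smallness assumption on $\delta$.

\begin{lemma}\label{lem:master}
Use standard weights or ALS. Consider a window with $T\ge3$ satisfying \eqref{eq:H}. Let $0<\sigma\le\sigma(x)$ and $\rho\ge\sqrt{E_0}/\sigma$. Then, for all $h$,
\begin{equation}\label{eq:master}
E_0-m(x+h)\lesssim(1+\rho T+\rho^2T)\delta+\sqrt{\delta/T}\,\big(\rho T|h|+|h|_g\big).
\end{equation}
\end{lemma}

\begin{proof}
If $T\delta>c_1\sigma^2$, the left side is at most $E_0\le\rho^2\sigma^2\lesssim\rho^2T\delta$. So assume $T\delta\le c_1\sigma^2$, and let $z=x+h$ have $r(z)<\infty$.

For $u=u^k$ we have $\|\Phi(u)\|\le\sqrt{2E_0}$. The identity
\[
\ip{\nabla_if(u)-\nabla_if(y)}v=\ip{\Phi(u)}{(J_i(u)-J_i(y))v}+\ip{\Phi(u)-\Phi(y)}{J_i(y)v}
\]
shows that \eqref{eq:nu} holds with $\nu=C(1+\rho)$.

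Put $\psi=\Phi(x)+Jh$. By \eqref{eq:ball1} and \eqref{eq:path},
\[
\sum_iJ_i(u)(u_i-z_i)=\Phi(u)-\psi+e,\qquad\|e\|\lesssim\frac{\sqrt{T\delta}\,(\sqrt{T\delta}+|h|)}\sigma .
\]
This does not require $z\in\cB$. Since $\ip{\Phi(u)}{\Phi(u)-\psi}\ge\frac12\|\Phi(u)\|^2-\frac12\|\psi\|^2$, we obtain
\[
r(u)-r(z)+\ip{\nabla f(u)}{u-z}\ge F(u)-m(z)-C\rho\big(T\delta+\sqrt{T\delta}\,|h|\big).
\]
Average with the weights $\pi_k$ and apply Lemma~\ref{lem:virial}.
\end{proof}

Apply the lemma to the initial window, where $E_0=F(x)$ and $\delta=C\delta_T$. Since $|h|\le|h|_g$, Young's inequality gives
\[
F(x)-m(x+h)\le C(1+\rho T)^2\delta_T+\frac{|h|_g^2}{2T}.
\]
Moving the last term to the left and taking the supremum over $h$ proves (a).

\begin{remark}\label{rem:redo}
Suppose one weight $\omega_{j^+}$ in the initial window is replaced by zero. Only the estimate of $\theta_j$ is affected, and we still have $|\theta_j|\lesssim L_j/T$. Since $L_j\|d^j\|^2\le2\delta_T$ and $gT\ge1$, its term in \eqref{eq:parts} is at most $C\sqrt{\delta_T/T}\,|x^j-z|_g$. This is the bound already obtained for the whole sum. So each such replacement only increases the constant.
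\end{remark}

\subsection{Upper bound on the decrease}
Let $\sigma=\sigma(x)$ and $\rho T\le c$. Since $\delta_T\le F(x)$, Lemma~\ref{lem:path} applies with $\delta=C\delta_T$ when $c$ is small. Let $x+h$ be the best iterate. Then $|h|_g^2\lesssim T\delta_T$. By \eqref{eq:ball1}, the linearization error of $\Phi$ at $x+h$ is at most $CT\delta_T/\sigma$. Therefore
\[
m(x+h)\le F(x+h)+C(\rho T+\rho^2T^2)\delta_T\le F(x)-\delta_T/2.
\]
By the convexity of $m$, using $th$ in \eqref{eq:P} gives $P(T,g)\ge(t/2-Ct^2)\delta_T$ for $0\le t\le1$. A small constant $t$ proves (b). \qed

\section{Proofs of the convergence results}\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:global}}
Take $T=\lceil3/\gamma\rceil$. Consider the window starting at $x=u^k$, and let $\delta^{(k)}$ be given by \eqref{eq:slide}. Let $x+h$ be the result of the best exact block minimization at $x$. It exists because $\kappa(x)<\infty$.

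Only one block of $h$ is nonzero, so $m(x+h)=F(x+h)=F(x)-\Gap(x)$. The ALS part of Lemma~\ref{lem:energy} gives $|h|^2\le2\Gap(x)$. Also $|h|_g^2\le(1+2\gamma\kappa)|h|^2$. Lemma~\ref{lem:master} and Young's inequality now give
\[
\Gap(u^k)\lesssim(1+\beta T+\gamma\kappa/T)\,\delta^{(k)}.
\]
Each sweep contributes to at most $T+1$ of the numbers $\delta^{(k)}$. Hence $\sum_k\delta^{(k)}\le4(T+1)\Delta$, and summing proves \eqref{eq:global}. The last assertion follows by substitution. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
Write $F^*=F(x^*)$. Nondegeneracy implies that $F-F^*$ grows at least quadratically near $x^*$. An update made near $x^*$ with a small previous step lands near $x^*$. This follows from the continuity of \eqref{eq:apg}, or, for ALS, because $x_i^*$ is the unique minimizer of its convex block problem. Since $E_j\le F(x^0)$, quadratic growth then bounds the new distance to $x^*$, and the new step, in terms of $\varepsilon_0$. By induction, the whole run stays in any prescribed neighborhood if $x^0$ is close enough.

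The multipliers are positive, so each update sets the entries of its block outside the support of $x^*$ to zero. The entries on the support stay positive. Thus, after two sweeps, all iterates and extrapolated points lie in the face of the orthant that contains $x^*$ in its relative interior. If $x^0$ lies in this face, the same holds from the start.

Restrict all points and directions to the face. There $r$ is linear and $D$ is positive definite, so $|\cdot|$ is a norm. The map $\Phi$ is smooth and the $L_i$ are locally Lipschitz. Hence \eqref{eq:ball1} and \eqref{eq:ball2} hold with one small $\sigma>0$ for all base points near $x^*$. Decrease $\sigma$ so that, on $\cB$,
\[
\tfrac12H\preceq\nabla^2f\preceq2H\preceq2pD.
\]
The last inequality holds for every positive semidefinite matrix with $p$ diagonal blocks. So $f$ is convex on $\cB$, and \eqref{eq:nu} holds with $\nu\lesssim1$. For fixed $T$, we also have $x^*\in\cB$ and $T\delta\le c_1\sigma^2$ once $x^0$ is close enough.

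\emph{Part (a).} Take $T=\lceil\tau+\gamma K+3/\gamma\rceil$. Consider a window after the second sweep, with $\delta$ as in \eqref{eq:slide}. For $h=x^*-x$, definition \eqref{eq:tauK} gives
\[
|h|_g^2\lesssim(\tau+\gamma K)(F(x)-F^*)\le T(E_0-F^*).
\]
By convexity and Lemma~\ref{lem:virial},
\[
E_0-F^*\lesssim\delta+\sqrt{\delta(E_0-F^*)}.
\]
Thus $\delta\gtrsim E_0-F^*$, and $E-F^*$ shrinks by a factor $1-c$ every $T+1$ sweeps. After decreasing $c$, this gives (a). For ALS, use $T=\lceil3\tau\rceil$ and $g=0$.

\emph{Part (b).} Let $T=\lfloor c(\tau+\gamma K+\sqrt K)\rfloor$. We may assume $T\ge1$. Put $Q=D+gL$ and $\|v\|_Q^2=v^\top Qv$, with the matrices taken at $x^*$. Let $v$ maximize $\|v\|_Q^2/(v^\top Hv)$, and call the maximum $\tau_g$. Then
\[
\tau_g\ge\max\{\tau,gK\}\ge\tfrac12(\tau+\gamma K+K/T)\ge\frac T{4c}.
\]
The last inequality is immediate if $\sqrt K\le\tau+\gamma K$. Otherwise $T\le2c\sqrt K$, and it follows for $c\le1/2$.

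Start at $x^0=x^*+tv$ with $t$ small. The run stays near $x^*$, so $\delta_T\le\varepsilon_0$. For $j\le qT$, Lemma~\ref{lem:path} gives
\[
\|x^j-x^0\|_Q^2\lesssim T\varepsilon_0\lesssim(T/\tau_g)\|tv\|_Q^2.
\]
For small $c$ this implies $\|x^j-x^*\|_Q\ge0.9\|tv\|_Q$. Hence, as $t\to0$ and uniformly in the weights,
\[
F(x^j)-F^*\ge(1-o(1))\frac{\|x^j-x^*\|_Q^2}{2\tau_g}\ge(0.81-o(1))\varepsilon_0.
\]
For ALS, use $T=\lfloor c\tau\rfloor$ and $g=0$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
We use two standard facts \cite{kl}. The tensors of multilinear rank $(R_1,\dots,R_N)$ form a smooth submanifold, whose tangent space at $\cX$ is the range of $J$. Also, every tangent vector equals $Jh$ for some $h$ with $A_n^\top h_n=0$ in all factor blocks. For such an $h$, the terms $J_ih_i$ are mutually orthogonal, so $|h|=\|Jh\|$.

Let $x$ be near $x^*$. Choose $h$ as above so that $-Jh$ is the tangential part of the residual $\cX-\cM$. Both tensors lie on the manifold, so the normal part is $O(\|\cX-\cM\|^2)$. The point $x+h$ is positive, because $x^*$ is positive and $h$ is small. Therefore, in a fixed neighborhood of $x^*$,
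\[
m(x+h)\le F(x)/4,\qquad|h|^2\le2F(x),\qquad|h|_g^2\lesssim(1+g\kappa)F(x).
\]
Moving block $i$ alone by $h_i$ decreases $F$ by $\frac12\|J_ih_i\|^2$. This shows that $\Gap(x)\gtrsim F(x)$ in the same neighborhood, as used in section~\ref{sec:ex1}.

Take $T=\lceil\gamma\kappa+3/\gamma\rceil$. Near $x^*$ we have $\sigma(x)\ge\sigma_{\cM}/2$. So we may take $\rho T\le1$ in every window starting there, provided the initial objective is small enough. With $\delta$ as in \eqref{eq:slide}, Lemma~\ref{lem:master} gives $E_0\lesssim\delta+\sqrt{\delta E_0}$. The energy therefore shrinks by a factor $1-c$ every $T+1$ sweeps, as long as the run remains in the neighborhood.

Finally, $\|d^j\|^2\le2E_j$. The total distance traveled during this geometric decay is thus at most $CT$ times the square root of the initial objective. By induction, a run that starts close enough to $x^*$ never leaves the neighborhood. \qed

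\end{document}
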